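# How Much of the Judge Leniency Design Is Testable without Judge Identities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coulibaly, Hsu, Mourifié and Wan derive sharp inequalities for the judge leniency design, and allow the instrument to be a characteristic of an unidentified judge. A design that is valid for individual judges can violate these inequalities once the judges are pooled into $J$ observed types. We determine how large a violation pooling can always explain. Suppose every judge's treatment rate lies in a known interval $[l,u]$, possibly $[0,1]$, and the type averages satisfy $l<p_1\le\dots\le p_J<u$. Put $\Lambda=(p_1-l)(u-p_J)/(u-l)$. Under an overlap condition, two types are compatible with a valid design if and only if their violation is at most $\Lambda$, and $J$ types are compatible whenever no pairwise violation exceeds $\Lambda/(J-1)$. Our main result is a matching converse: for $l>0$, an example with $J$ outcome values shows that the constant $\Lambda$ is exact as $J\to\infty$. With a $K$-valued outcome and a positivity condition, pooling explains propensity-preserving perturbations of size $\Lambda/(16K)$ for every $J$, and the order $1/K$ is optimal. Finally, with unrestricted treatment rates and a binary outcome, $J$ types can refute the design although no $J-1$ of them do.

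## 1 Introduction

We study what the data can say about the validity of a judge leniency design when the judge's identity is not recorded. The design rests on random assignment, exclusion and monotonicity. Arguments for these assumptions usually concern individual judges: cases are allotted by lottery, judges matter only through detention, and a stricter judge detains everyone whom a more lenient colleague would detain.

Coulibaly, Hsu, Mourifié and Wan (2024, CHMW hereafter) characterize the testable content of these assumptions, building on Heckman and Vytlacil (2005), Kitagawa (2015) and Mourifié and Wan (2017). Their inequalities strengthen those of Frandsen, Lefgren and Leslie (2023). CHMW point out that their procedure needs no judge identifiers, since a characteristic such as gender can serve as the instrument. The hypothesis tested is then that the characteristic itself satisfies monotonicity. This can fail although the judges satisfy it, because the leniency distributions of two groups of judges may cross. It is natural to ask whether the test can be modified to address the judges themselves, and which violations such a modification could still detect.

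In this paper, we answer these questions for finitely many observed types. The answer is governed by an allowance $\Lambda$, which measures the room for unobserved differences in leniency. If all judges detain between 30 and 50 percent of defendants, and the two genders detain 39 and 41 percent, the allowance is about four percentage points. Under an overlap condition, relaxing the inequalities by $\Lambda$ gives the sharp implication for two types. With $J$ types, pairwise violations up to $\Lambda/(J-1)$ cannot refute the design (Theorem 1).

The second bound looks wasteful, since it divides among the types an allowance that any one pair could use in full. Our main result, Theorem 2, shows that it is asymptotically exact, including its constant, when the outcome is unrestricted and the lower bound on treatment rates is positive. The threshold does not vanish with $J$ if the outcome has a fixed finite support and a positivity condition holds (Theorem 3). Even for a binary outcome, however, the pairwise form of CHMW's characterization is lost: with unrestricted treatment rates, no test that examines a bounded number of types at a time is sharp (Theorem 4).

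The observation that a proxy for a valid instrument need not inherit its properties is not new. Hernán and Robins (2006) discuss surrogates for a physician's preference. Heckman, Urzua and Vytlacil (2006) and Chalak (2017) study the weights, possibly negative, that general or mismeasured instruments place on marginal treatment effects. Their focus is the interpretation of estimands, while ours is refutation. Kédagni and Mourifié (2020) give testable implications of random assignment and exclusion alone, and our examples refute the design even when those two assumptions hold. Hounyo (2026) bounds the power of valid tests when identified judges are hard to rank in a sample. The groups there are formed from the judges' own leniency, which preserves the inequalities in the population. The limits derived here persist with unlimited data.

Section 2 sets out the model and its implications. Section 3 gives the results for many types, and Section 4 concludes. All proofs are in the Appendix.

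## 2 Model and Testable Implications

We observe an outcome $Y\in\mathbb R$, a treatment $D\in\{0,1\}$ and the type $Z\in\{1,\dots,J\}$ of the assigned judge, where $J\ge2$. The judge's own treatment rate $T$ is unobserved. A defendant is described by potential outcomes $(Y_0,Y_1)$ and a rank $V$.

**Assumption 2.1 (Random assignment).** $(Z,T)$ is independent of $(Y_0,Y_1,V)$.

**Assumption 2.2 (Exclusion).** $Y=Y_1D+Y_0(1-D)$.

**Assumption 2.3 (Monotonicity among judges).** $D=1\{V\le T\}$, where $V$ is uniform on $[0,1]$.

**Assumption 2.4 (Range of leniency).** $l\le T\le u$ for known constants $0\le l<u\le1$.

Assumption 2.3 is the threshold form of monotonicity (Vytlacil, 2002). Assumption 2.4 is vacuous when $[l,u]=[0,1]$. CHMW's model is the special case in which, in addition, $T$ is a function of $Z$.

The data identify the laws $Q_z=(Q_z^1,Q_z^0)$, where
$$Q_z^d(A)=\mathbb P(Y\in A,\,D=d\mid Z=z),\qquad p_z=Q_z^1(\mathbb R).$$
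We call the family $(Q_z)$ *rationalizable* if some distribution satisfying Assumptions 2.1–2.4 generates it. Independent draws of $(Y,D,Z)$ from a rationalizable family are distributed exactly as draws from a valid design. A level-$\alpha$ test of the assumptions therefore rejects such a family with probability at most $\alpha$, at every sample size.

We label the types so that $p_1\le\dots\le p_J$, and suppose $l<p_1$ and $p_J<u$. Define
$$\delta_{zz'}=\max\Big\{\sup_A\,[Q_z^1(A)-Q_{z'}^1(A)],\ \sup_A\,[Q_{z'}^0(A)-Q_z^0(A)]\Big\},$$
with suprema over Borel sets. Comparing total masses gives $\delta_{z'z}=\delta_{zz'}+p_{z'}-p_z$. When the $p_z$ are distinct, the inequalities in CHMW's Theorem 1 say that $\delta_{zz'}=0$ for all $z<z'$. We call $\delta_{zz'}$, for $z<z'$, the *violation* of the pair.

Write $w=u-l$ and $R=p_J-p_1$, and put
$$\pi=\frac{u-p_J}{w},\qquad \Lambda=\frac{(p_1-l)(u-p_J)}{w}.$$
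Then $0<\pi<1$, and
$$\Lambda=\pi(p_1-l),\qquad \Lambda+R=(1-\pi)(u-p_1).\tag{2.1}$$

To see where $\Lambda$ comes from, let each type consist of a lenient judge, who hears a share $\pi$ of its cases, and a strict judge, who hears the rest. In type 1 both have rate $p_1$. From one type to the next, the lenient judge becomes more lenient and the strict judge becomes stricter. The first movement looks like a group of defiers, and the second like a group of compliers. The lenient judge can move down by $p_1-l$ in total, which produces apparent defiers of mass $\Lambda$.

This construction needs enough defendants with the right outcomes. Writing $\mu_+$ for the positive part of a signed measure, we say that the data satisfy *overlap* if, as measures,
$$\sum_{k<J}(Q_k^1-Q_{k+1}^1)_+\le\pi Q_1^1,\qquad \sum_{k<J}(Q_k^0-Q_{k+1}^0)_+\le(1-\pi)Q_1^0.\tag{2.2}$$
For two types this reads $Q_2^1\ge(1-\pi)Q_1^1$ and $Q_2^0\ge\pi Q_1^0$.

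**Theorem 1 (Testable implications without identities).**

*(i) If the family is rationalizable, then for all $z,z'$,*
$$\delta_{zz'}\le\frac{(p_z-l)(u-p_{z'})}{u-l}.\tag{2.3}$$

*(ii) If overlap holds and $\sum_{k<J}\delta_{k,k+1}\le\Lambda$, then the family is rationalizable with at most two judges of each type.*

*In particular, two types that satisfy overlap are rationalizable if and only if $\delta_{12}\le\Lambda$.*

**Remark 1.** For a finite outcome, the other hypothesis of part (ii) implies overlap whenever $Q_1^1(\{y\})\ge p_1-l$ and $Q_1^0(\{y\})\ge u-p_1$ for all $y$. This follows from (2.1). Some condition of this kind is needed. By (A.1) in the Appendix, one of $Q_1^1$ and $Q_2^1$ must be absolutely continuous with respect to the other, however small the violation is.

**Remark 2.** Applying (2.3) in both directions and using the Cauchy–Schwarz inequality gives
$$u-l\ge\big(\sqrt{\delta_{zz'}}+\sqrt{\delta_{z'z}}\big)^2.$$
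A researcher who maintains Assumptions 2.1–2.3 can thus read a violation as a lower bound on the unobserved spread of leniency. The spread is at least four times the violation.

### 2.1 Connection to existing tests

**Example 1.** Let $[l,u]=[0.3,0.5]$. Every judge of type 1 has $T=0.39$. In type 2, judges with $T=0.3$ hear 45 percent of the cases and judges with $T=0.5$ hear the rest, so $p_2=0.41$. Let $Y_1=1\{V\le0.39\}$ and $Y_0=0$. Then
$$Q_1^1(\{1\})=0.39,\qquad Q_2^1(\{1\})=0.45(0.3)+0.55(0.39)=0.3495.$$
The violation is $0.0405$, which equals $\Lambda$. The Wald ratio is $-2.025$, so the slope bound of Frandsen, Lefgren and Leslie (2023) fails as well. Yet Assumptions 2.1–2.4 hold. $\square$

The example does not contradict either paper. Their inequalities correctly reveal that $Z$ is not a monotone instrument, and indeed its Wald ratio is negative although no treatment effect is. Their failure does not show that the judges violate anything. That conclusion needs a restriction such as (2.3).

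## 3 The Limits of Testing with Many Types

### 3.1 The asymptotic threshold

Fix $l,u$ and the extreme propensities $p_1,p_J$, so that $\pi$, $R$ and $\Lambda$ do not vary with $J$. Consider all families of $J$ types that have these extreme propensities and satisfy overlap. Let $\varepsilon_J$ be the supremum of the numbers $\varepsilon$ such that every such family with $\max_{z<z'}\delta_{zz'}\le\varepsilon$ is rationalizable. No valid test can detect a family in this class whose violations are below $\varepsilon_J$.

Theorem 1 gives $\varepsilon_J\ge\Lambda/(J-1)$. Its necessary condition (2.3), on the other hand, tolerates a violation of at least $\Lambda$ in every pair. The next example closes this gap.

**Example 2.** Fix $F>0$ and set
$$\varepsilon=\frac{F}{J-1},\qquad r=\frac{R}{J-1},\qquad \beta=\frac{p_1-\varepsilon-r}{J},$$
with $J$ large enough that $\beta>0$. For $y,z\in\{1,\dots,J\}$, let $p_z=p_1+(z-1)r$ and
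$$Q_z^1(\{y\})=\beta+r\,1\{y\le z\}+\varepsilon\,1\{y=z\},\qquad Q_z^0(\{y\})=\frac{1-p_z}{J}.$$
Each type detains a small excess of defendants with one particular outcome. Every pair $z<z'$ has $\delta_{zz'}=\varepsilon$, attained at the single outcome $z$.

If $F\le1-p_J$, the example is compatible with random assignment and exclusion. Take $Y_0$ and $Y_1$ independent and uniform, and let type $z$ detain a defendant with $Y_1=y$ with probability $JQ_z^1(\{y\})\le p_J+F$. $\square$

**Theorem 2 (Asymptotically exact threshold).**

*(i) If $F>\Lambda$, then for all sufficiently large $J$ the family in Example 2 is not rationalizable.*

*(ii) If $l>0$, then $(J-1)\varepsilon_J\ge\Lambda$ for every $J$, and*
$$\lim_{J\to\infty}(J-1)\,\varepsilon_J=\frac{(p_1-l)(u-p_J)}{u-l}.$$

The violations in Example 2 add up in full, although no pair comes close to its bound (2.3). Part (i) rules out every distribution of leniency within the types. In the limit, allowing a continuum of judges per type explains no larger value of $F$ than the two judges of Theorem 1 do.

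The proof regards the leniency of each type, and the rank of the defendants with each outcome, as independent random variables. The data restrict the probability that one exceeds another. Such probabilities are the subject of the literature on nontransitive dice (Steinhaus and Trybuła, 1959), and nested two-point distributions like those behind Theorem 1 appear there (Vuksanovic and Hildebrand, 2020, Lemma 4.1). For the converse we use a product inequality, Lemma A.2, which is informative when two types stand in nearly the same relation to their own outcomes. By compactness, all but a bounded number of types have such a partner.

### 3.2 Outcomes with finite support

Example 2 uses as many outcome values as types. With a fixed number of values, adding types eventually stops shrinking the undetectable region. Write $Q\preceq Q'$ if $Q^1\le Q'^1$ and $Q^0\ge Q'^0$, so that a family has no violations exactly when it is increasing in this order.

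**Theorem 3 (Finite outcomes).** *Let $Y\in\{1,\dots,K\}$. Let $\bar Q_1\preceq\dots\preceq\bar Q_J$ be laws with propensities $p_1,\dots,p_J$, and let each $Q_z$ be within total variation distance $\rho$ of $\bar Q_z$. Suppose that, for every $y$,*
$$\pi\bar Q_1^1(\{y\})\ge16\rho,\qquad \bar Q_J^0(\{y\})-\pi\bar Q_1^0(\{y\})\ge8\rho.\tag{3.1}$$
*If $16K\rho\le\Lambda$, then $(Q_z)$ is rationalizable, whatever the value of $J$. The statement is false if $16K$ is replaced by $cK$ for any constant $c<1$.*

### 3.3 No bounded number of types suffices

CHMW's inequalities hold for a family as soon as they hold for each pair of types. Without identities this property fails in the strongest possible way.

**Theorem 4 (All types must be examined together).** *Let $[l,u]=[0,1]$ and let $Y$ be binary. For every $J\ge2$ there is a family of $J$ types that is compatible with random assignment and exclusion and is not rationalizable, although every subfamily of $J-1$ types is rationalizable.*

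The construction uses very small probabilities. It limits the form that a sharp characterization can take, and says nothing about power at realistic sample sizes.

## 4 Conclusion

When only the judge's type is observed, part of any violation of CHMW's inequalities may reflect differences in leniency within types. Under overlap, the amount that can always be explained in this way is $\Lambda$ for two types. For $J$ types, an unrestricted outcome and $l>0$, it is $(1+o(1))\Lambda/J$. Smaller violations can be held against the judges only with further data or assumptions. We have not determined $\varepsilon_J$ for fixed $J\ge3$, or the best constant in Theorem 3.

## Appendix A: Proofs of the Main Results

The first lemma combines the discrete case of CHMW's Theorem 1(ii) with mixing.

**Lemma A.1.** *Let $B_1\preceq\dots\preceq B_n$ be laws of $(Y,D)$ whose propensities $t_1\le\dots\le t_n$ lie in $[l,u]$. If every $Q_z$ is a convex combination of the $B_i$, then $(Q_z)$ is rationalizable.*

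**Proof.** Ordered laws with equal propensities coincide, so we may take the $t_i$ distinct. Let $V$ be uniform. Given $V\in(t_{i-1},t_i]$, draw $Y_1$ and $Y_0$ independently from
$$\frac{B_i^1-B_{i-1}^1}{t_i-t_{i-1}}\qquad\text{and}\qquad\frac{B_{i-1}^0-B_i^0}{t_i-t_{i-1}}.$$
Given $V\le t_1$, draw $Y_1$ from $B_1^1/t_1$. Given $V>t_n$, draw $Y_0$ from $B_n^0/(1-t_n)$. Null events are ignored, and the remaining potential outcomes are arbitrary. By telescoping, a judge with rate $t_i$ generates $B_i$. Draw $(Z,T)$ independently of the defendant, with $\mathbb P(T=t_i\mid Z=z)$ equal to the weight of $B_i$ in $Q_z$. $\blacksquare$

### A.1 Proof of Theorem 1

**Part (i).** Let $h_z(v)=\mathbb P(T\ge v\mid Z=z)$. This function is nonincreasing, equals one for $v\le l$, vanishes for $v>u$, and satisfies $\int_l^u h_z=p_z-l$. By Assumptions 2.1–2.3,
$$
\begin{aligned}
Q_z^1(A)&=\int_0^1h_z(v)\,\mathbb P(Y_1\in A\mid V=v)\,dv,\\
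Q_z^0(A)&=\int_0^1(1-h_z(v))\,\mathbb P(Y_0\in A\mid V=v)\,dv.
\end{aligned}\tag{A.1}
$$
Hence
$$\delta_{zz'}\le\int_l^u(h_z-h_{z'})_+\le\int_l^uh_z(1-h_{z'})\le\frac1w\int_l^uh_z\int_l^u(1-h_{z'}).$$
The last step is Chebyshev's integral inequality for a nonincreasing and a nondecreasing function. This proves (2.3).

**Part (ii).** Put $\delta_k=\delta_{k,k+1}$ and $c_k=\delta_{k+1,k}=\delta_k+p_{k+1}-p_k$. The measures $(Q_k^1-Q_{k+1}^1)_+$ and $(Q_k^0-Q_{k+1}^0)_+$ have masses at most $\delta_k$ and $c_k$. By (2.1),
$$\sum_k\delta_k\le\Lambda\le\pi p_1,\qquad \sum_kc_k\le\Lambda+R\le(1-\pi)(1-p_1).$$
We can therefore add multiples of the slack in (2.2) to these positive parts, and obtain measures $E_k^1\ge(Q_k^1-Q_{k+1}^1)_+$ of mass $\delta_k$ and $C_k^0\ge(Q_k^0-Q_{k+1}^0)_+$ of mass $c_k$, with
$$\sum_kE_k^1\le\pi Q_1^1,\qquad\sum_kC_k^0\le(1-\pi)Q_1^0.\tag{A.2}$$
The measures $C_k^1=Q_{k+1}^1-Q_k^1+E_k^1$ and $E_k^0=Q_{k+1}^0-Q_k^0+C_k^0$ are nonnegative, with masses $c_k$ and $\delta_k$. Define
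$$L_z=Q_1-\frac1\pi\sum_{k<z}(E_k^1,-E_k^0),\qquad H_z=Q_1+\frac1{1-\pi}\sum_{k<z}(C_k^1,-C_k^0).$$
These are probability laws by (A.2), and
$$L_J\preceq\dots\preceq L_1=H_1\preceq\dots\preceq H_J.$$
Their propensities lie between $p_1-\Lambda/\pi=l$ and $p_1+(\Lambda+R)/(1-\pi)=u$. Since $Q_z=\pi L_z+(1-\pi)H_z$, Lemma A.1 applies. $\blacksquare$

### A.2 Proof of Theorem 2

Write $|\cdot|$ for area in $(0,1)^2$.

**Lemma A.2.** *Let $\tau_1,\tau_2,\nu_1,\nu_2$ be measurable real functions on $(0,1)$, and put*
$$A=\{(s,t):\tau_2(s)<\nu_1(t)\},\qquad B=\{(s,t):\tau_1(s)<\nu_2(t)\},$$
$$N=\{(s,t):\tau_1(s)<\nu_1(t)\ \text{ or }\ \tau_2(s)<\nu_2(t)\}.$$
*Then $|A|\,|B|\le|N|$.*

**Proof.** If $(s,t)\in A$ and $(s',t')\in B$, then $(s',t)$ or $(s,t')$ lies in $N$. Otherwise we would have
$$\tau_2(s)<\nu_1(t)\le\tau_1(s')<\nu_2(t')\le\tau_2(s).$$
Taking $(s',t')=(s,t)$ shows that $A\cap B\subseteq N$.

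Draw $s,s',t,t'$ independently and uniformly, and consider the four corners $\{s,s'\}\times\{t,t'\}$. Call a corner *active* if it lies in $A$ and the opposite corner lies in $B$. The previous paragraph gives two facts.

- If one diagonal has an active corner, the other diagonal has a corner in $N$.
- If both corners of a diagonal are active, both lie in $A\cap B$, and hence in $N$.

When the diagonals have $(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$ or $(2,2)$ active corners, it follows that at least $1,2,3,3$ or $4$ corners, respectively, lie in $N$. So the number of active corners never exceeds the number of corners in $N$. Opposite corners are independent uniform points, and taking expectations gives $4|A|\,|B|\le4|N|$. $\blacksquare$

**Part (i).** Suppose that Example 2 is rationalizable for infinitely many $J$. We show that $F\le\Lambda$.

*Step 1: what the data determine.* Fix such a $J$ and a rationalization. Values of $Y_1$ outside $\{1,\dots,J\}$ are almost surely never observed, so we may replace them by $1$. Let $T_z$ have the law of $T$ given $Z=z$, independently of $(Y_1,V)$. Define
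$$m_y=\mathbb P(Y_1=y,\ l<V\le u),\qquad n_{zy}=\mathbb P(Y_1=y,\ T_z<V\le u),\qquad d_y=n_{yy}.$$
Then $0\le n_{zy}\le m_y$, and $Q_z^1(\{y\})=\mathbb P(Y_1=y,V\le u)-n_{zy}$. Therefore
$$n_{zy}=d_y+\varepsilon\quad(z>y),\qquad n_{zy}=d_y+\varepsilon+r\quad(z<y).\tag{A.3}$$
In particular, $m_y>0$. Since $\sum_yn_{Jy}=u-p_J$, we also have
$$\sum_ym_y=w,\qquad\sum_yd_y=\Delta:=u-p_J-F.\tag{A.4}$$
Put
$$x_y=\frac{d_y}{m_y},\qquad a_y=\frac{d_y+\varepsilon}{m_y},\qquad b_y=\frac{d_y+\varepsilon+r}{m_y}.$$
By (A.3), $a_y\in[0,1]$ for $y<J$ and $b_y\in[0,1]$ for $y>1$.

*Step 2: almost every index has a similar partner.* Let $V_y$ have the law of $V$ given $Y_1=y$ and $l<V\le u$. Let $\tau_z$ and $\nu_y$ be the quantile functions of $T_z$ and $V_y$. The set
$$N_{zy}=\{(s,t):\tau_z(s)<\nu_y(t)\}$$
has area $n_{zy}/m_y$. Moreover, $N_{yy}=\{(s,t):t>f_y(s)\}$, where $f_y(s)=\mathbb P(V_y\le\tau_y(s))$ is nondecreasing with values in $[0,1]$.

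By Helly's selection theorem, such functions form a totally bounded subset of $L^1(0,1)$. Fix $\eta>0$. There is then a number $n(\eta)$, independent of $J$, such that $\{2,\dots,J\}$ splits into at most $n(\eta)$ classes, within each of which
$$\int_0^1|f_y-f_z|\le\eta/2,\qquad|b_y-b_z|\le\eta/2.$$
Call $y\ge2$ *regular* if it is not the largest member of its class. The number $M$ of regular indices satisfies $J-1-n(\eta)\le M\le J$.

For a regular $y$, choose $z>y$ in its class. Then $|N_{zy}|=a_y$ and $|N_{yz}|=b_z$, while $|N_{yy}\cup N_{zz}|\le x_y+\eta/2$. Lemma A.2 gives $a_yb_z\le x_y+\eta/2$, and so
$$a_yb_y\le x_y+\eta.\tag{A.5}$$

*Step 3: summation.* For regular $y$, put $g_y=1-a_y-b_y+x_y$. By (A.5),
$$g_y+\eta\ge(1-a_y)(1-b_y)\ge0,\qquad(a_y-x_y)(b_y-x_y)\le x_yg_y+\eta.$$
It follows that
$$\sqrt{(a_y-x_y)(b_y-x_y)}\le\sqrt{x_y(g_y+\eta)}+\sqrt\eta.$$
Multiplying by $m_y$ gives
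$$\sqrt{\varepsilon(\varepsilon+r)}\le\sqrt{d_y\,(m_y-d_y-2\varepsilon-r+\eta m_y)}+m_y\sqrt\eta.$$
We sum over the regular indices. The Cauchy–Schwarz inequality, (A.4), and the bounds $0\le d_y\le m_y$ for all $y$ yield
$$M\sqrt{\varepsilon(\varepsilon+r)}\le\sqrt{\Delta\,\big(w-\Delta-M(2\varepsilon+r)+\eta w\big)}+w\sqrt\eta.$$

Let $J\to\infty$ along the rationalizable values, so that $M\varepsilon\to F$ and $Mr\to R$. Then let $\eta\to0$. Since $w-\Delta-2F-R=p_1-l-F$, we obtain
$$F(F+R)\le(u-p_J-F)(p_1-l-F)=w\Lambda-F(w-R)+F^2.$$
This simplifies to $F\le\Lambda$.

**Part (ii).** The lower bound follows from Theorem 1(ii). Because $l>0$, we can choose $F$ with $\Lambda<F<\pi p_1$. We check that Example 2 satisfies overlap for large $J$.

The first sum in (2.2) puts mass $\varepsilon$ on each of the outcomes $1,\dots,J-1$. For large $J$ this is at most $\pi\beta$, since $J\varepsilon\to F$ and $J\beta\to p_1$. The second sum puts mass $R/J$ on each outcome, and $R\le(1-\pi)(1-p_1)$ by (2.1).

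Part (i) now gives $\limsup_J(J-1)\varepsilon_J\le F$. Letting $F\downarrow\Lambda$ completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

View laws as vectors in $\mathbb R^K\times\mathbb R^K$, with the treated cells first. Let $e_y$ be the unit vectors of $\mathbb R^K$, let $\mu=(1/K,\dots,1/K)$, and put
$$v_y=(e_y,-\mu),\qquad v_{K+y}=(\mu,-e_y),\qquad S_k=v_1+\dots+v_k,\qquad S_0=0.$$
Adding any $v_k$ preserves total mass, moves upward in the order $\preceq$, and raises the propensity by one. The vector $S=S_{2K}$ has all treated entries equal to $2$ and all untreated entries equal to $-2$.

Let $(x^1,x^0)=Q_z-\bar Q_z$. Both $x^1$ and $x^0$ sum to zero, because the propensities agree. Hence
$$(x^1,x^0)=\sum_yx_y^1v_y-\sum_yx_y^0v_{K+y},$$
and the absolute values of the coefficients sum to at most $2\rho$. As $v_k=S_k-S_{k-1}$, the law $Q_z$ is a convex combination of the vectors $\bar Q_z\pm4\rho S_k$, $0\le k\le2K$.

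Define
$$L_k^\pm=\bar Q_1+\frac{4\rho}{\pi}(-S\pm S_k),\qquad H_z=\bar Q_1+\frac{\bar Q_z-\bar Q_1+4\rho S}{1-\pi}.$$
Then $\pi L_k^\pm+(1-\pi)H_z=\bar Q_z\pm4\rho S_k$, and
$$L_{2K}^-\preceq\dots\preceq L_0^-=L_0^+\preceq\dots\preceq L_{2K}^+=\bar Q_1\preceq H_1\preceq\dots\preceq H_J.$$
By (3.1), the treated entries of $L_{2K}^-$ and the untreated entries of $H_J$ are nonnegative. All vectors in the chain are therefore probability laws. By (2.1), the extreme propensities satisfy
$$p_1-\frac{16K\rho}{\pi}\ge l,\qquad p_1+\frac{R+8K\rho}{1-\pi}\le u.$$
Lemma A.1 proves the first claim.

For the second, fix $c<1$. Take $[l,u]=[0.49,0.51]$ and $p_1=p_J=1/2$, so that $\pi=1/2$ and $\Lambda=0.005$. Choose $F\in(\Lambda,0.006)$ with $cF<\Lambda$, and consider Example 2 with $K=J$. Each $Q_z$ is within $\rho=F/(K-1)$ of the uniform law on the $2K$ cells, which we take as $\bar Q_z$. For large $K$, both (3.1) and $cK\rho\le\Lambda$ hold. By Theorem 2(i), the family is not rationalizable. $\blacksquare$

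### A.4 Proof of Theorem 4

In this proof the types are not labelled by propensity. Let every untreated defendant have $Y=0$. A law is then described by the point $(Q^1(\{0\}),Q^1(\{1\}))$, and $\preceq$ is the coordinatewise order. Put
$$\theta=2^{-J-2},\qquad\theta_k=\theta^{\,2^{k-1}},\qquad s_k=\frac{\theta_k}{2\theta},$$
so that $s_1=1/2$ and $s_{k+1}=s_k\theta_k$. Let $P_k=s_k(1,\theta_k)$ for odd $k$, and $P_k=s_k(\theta_k,1)$ for even $k$. The $J$ types are
$$P_1,\ \dots,\ P_{J-1},\ P_J/\theta.$$
All coordinates are at most $1/2$. Random assignment and exclusion can thus be satisfied by taking $Y_0=0$, letting $Y_1$ be a fair coin, and using twice these coordinates as detention probabilities given $Y_1$.

*Every $J-1$ types are rationalizable.* The larger coordinate of $P_{k+1}$ equals the smaller coordinate of $P_k$. Also $s_{k+1}/\theta\le s_k$. If type $k$ is removed, we therefore have the chain
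$$P_1\succeq\dots\succeq P_{k-1}\succeq P_{k+1}/\theta\succeq\dots\succeq P_J/\theta\succeq(0,0),$$
where the first group is empty if $k=1$ and the second is empty if $k=J$. All its coordinates are at most $1/2$, so its members are laws. Each remaining type is a mixture of one member and $(0,0)$, and Lemma A.1 applies.

*The whole family is not rationalizable.* Suppose it is. Each type is then an average of points on the coordinatewise nondecreasing curve
$$t\mapsto\big(\mathbb P(Y_1=0,V\le t),\ \mathbb P(Y_1=1,V\le t)\big).$$
Let $\gamma_k(t)$ denote the first coordinate of this curve for odd $k$, and the second for even $k$. Let $\sigma_k$ be the larger coordinate of type $k$, so that $\sigma_k=s_k$ for $k<J$ and $\sigma_J=s_J/\theta$.

Given $Z=k$, the variable $\gamma_k(T)-\gamma_{k+1}(T)/(2\theta_k)$ has mean $\sigma_k/2$. It is at least its mean at some point $t_k$, and there
$$\gamma_k(t_k)\ge\sigma_k/2,\qquad\gamma_{k+1}(t_k)\le2\theta_k\gamma_k(t_k).\tag{A.6}$$
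Suppose $t_k\le t_{k+1}$ for some $k<J$. Since $\gamma_{k+2}=\gamma_k$, (A.6) gives
$$\frac{\theta_k}{4\theta}\le\gamma_k(t_k)\le\gamma_{k+2}(t_{k+1})\le2\theta_{k+1}=2\theta_k^2.$$
This is impossible, because $8\theta\theta_k<1$. Thus $t_{k+1}<t_k$, and
$$\gamma_{k+1}(t_{k+1})\le\gamma_{k+1}(t_k)\le2\theta_k\gamma_k(t_k).$$
Iterating from $\gamma_1(t_1)\le1$ yields $\gamma_J(t_J)\le2^{J-1}\prod_{k<J}\theta_k=2^Js_J$. But (A.6) requires $\gamma_J(t_J)\ge s_J/(2\theta)=2^{J+1}s_J$, a contradiction. $\blacksquare$

## References

Chalak, K. (2017). Instrumental variables methods with heterogeneity and mismeasured instruments. *Econometric Theory* 33, 69–104.

Coulibaly, M., Y.-C. Hsu, I. Mourifié and Y. Wan (2024). A sharp test for the judge leniency design. arXiv:2405.06156, version of August 2025.

Frandsen, B., L. Lefgren and E. Leslie (2023). Judging judge fixed effects. *American Economic Review* 113, 253–277.

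Heckman, J. J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. *Review of Economics and Statistics* 88, 389–432.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Hernán, M. A. and J. M. Robins (2006). Instruments for causal inference: An epidemiologist's dream? *Epidemiology* 17, 360–372.

Hounyo, U. (2026). Testing the judge leniency design when judges are hard to rank. arXiv:2612.43978.

Kédagni, D. and I. Mourifié (2020). Generalized instrumental inequalities: Testing the instrumental variable independence assumption. *Biometrika* 107, 661–675.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Mourifié, I. and Y. Wan (2017). Testing local average treatment effect assumptions. *Review of Economics and Statistics* 99, 305–313.

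Steinhaus, H. and S. Trybuła (1959). On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences* 7, 67–69.

Vuksanovic, P. and A. J. Hildebrand (2020). On cyclic and nontransitive probabilities. arXiv:2012.05198.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70, 331–341.
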